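# Time-Decaying Sketches by Threshold Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cormode, Tirthapura and Xu showed that a small mergeable sketch can estimate time-decayed sums, selectivities, quantiles and frequent items over a stream with duplicates and out-of-order arrivals. The decay function is either an integer-valued function that eventually vanishes and is fixed in advance or, for integer weights, any decomposable function supplied with the query. We give a short, self-contained proof of this theorem. We keep their arrangement of samples in levels, but replace range sampling by threshold sampling, with one hash value per element. One second-moment lemma then covers every aggregate and both classes of decay. As in the original, the hashing is pairwise independent, the space bound is worst-case, and the accuracy guarantee is for each query fixed independently of the hash function. All space and time bounds are matched or improved.

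**Key words.** data streams, time decay, duplicates, asynchrony, threshold sampling, pairwise independence

**AMS subject classifications.** 68P05, 68W20, 68W25

## 1. Introduction

Radio transmission is expensive for a battery-powered sensor, so sensor networks forward summaries in place of raw readings. If summaries travel along several routes to protect against loss, one reading can reach the base station many times, and an old reading can arrive after a new one. The user, meanwhile, wants each reading counted once, with an influence that fades as it ages.

A summary for this setting must therefore be small, mergeable, unaffected by repetition and reordering, and able to apply time decay. Cormode, Tirthapura and Xu [7] proved that these demands can be met together. Their proof uses range-efficient distinct counting, a recursive search in modular arithmetic progressions, a separate analysis of selectivity, and a reduction from general decay to many sliding windows. We show that a different sampling rule makes all four unnecessary.

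### 1.1. Problem Formulation

We use the model of [7]. A stream element $e=(v,w,t,id)$ has an integer value $v$, a weight $w\ge0$, an integer timestamp $t$, and an identifier $id\in\{0,\dots,id_{\max}\}$. Elements with the same identifier are identical. They may arrive in any order and any number of times. Let $D$ be the set of distinct elements.

**Definition 1.1.** A *decay function* $f(w,a)\ge0$ is nondecreasing in the weight $w$ and nonincreasing in the integer age $a\ge0$. It is *integral* if its values are integers. It is *decomposable* if $f(w,a)=w\,g(a)$ for a nonnegative, nonincreasing $g$.

As in [7], an integral $f$ comes with bounds $w_{\max}\ge1$ and $t_{\max}$ such that $f(w,0)\le w_{\max}$ and $f(w,t_{\max})=0$ for every possible weight. For decomposable decay, the weights are integers in $[0,w_{\max}]$, while $g$ is real-valued and need not vanish.

The stream and the query are fixed independently of the sketch's randomness. The query time $c$ is an integer no smaller than any timestamp. Space is counted in stored elements. Arithmetic, including integer parts of logarithms, takes unit time, as does evaluating a decay function or a predicate. Logarithms inside $O(\cdot)$ are taken to be at least 1.

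### 1.2. Aggregates

At time $c$, element $e$ has decayed weight $x_e=f(w,c-t)$. For any vector $y$ indexed by $D$, write $y(A)=\sum_{e\in A}y_e$. Put $V=x(D)$ and $Q(A)=x(A)/V$. For $0<\epsilon<1$, an *$\epsilon$-approximate answer* is defined as follows. The last two queries have a parameter $\phi$ with $\epsilon<\phi\le1$.

- **Decayed sum.** A number $\hat V$ with $|\hat V-V|<\epsilon V$.
- **Decayed selectivity.** A number $\hat Q$ with $|\hat Q-Q(A)|<\epsilon$, where $A$ is the set of elements satisfying a given predicate $P(v,w)$.
- **Decayed $\phi$-quantile.** An integer $\nu$ with $r(\nu)\ge\phi-\epsilon$ and $r(\nu-1)<\phi+\epsilon$, where $r(\nu)=Q(\{e:v_e\le\nu\})$.
- **Decayed frequent items.** A list containing every $\nu$ with $\psi(\nu)>\phi$ and no $\nu$ with $\psi(\nu)<\phi-\epsilon$, where $\psi(\nu)=Q(\{e:v_e=\nu\})$.

Accuracy statements assume $V>0$. When $V=0$, the sketch returns the sum 0 and the other aggregates are undefined.

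### 1.3. Contribution

The main theorem of [7] is the existence of a sketch with the guarantees stated in its Theorems 3.4, 3.11, 3.26, 3.27, 4.1, 4.3 and 4.5. We prove these guarantees, in the model above, as Theorems 3.2, 3.7, 4.1 and 4.3.

In the table, $\tau=\Theta(1/\epsilon^2)$, $M=O(\log w_{\max}+\log id_{\max})$, and $w_0=f(w,0)$ is the initial weight, written $w$ in the time bounds of [7]. Each query succeeds with probability above $2/3$, or at least $1-\delta$ in the last two rows.

| | Bound in [7] | Bound here |
|---|---|---|
| Space and merge time | $O(M\tau)$ | $O(M\tau)$ |
| Expected update time | $O(\log w_0(\log\tau+\log w_0+\log t_{\max}))$ | $O(\log w_0(\log\tau+\log t_{\max}))$ |
| Integral: sum, selectivity | $O(\log M+\tau\log w_{\max})$ | $O(\log M+\tau)$ |
| Integral: quantile, frequent items | $O(\log M+\tau\log(w_{\max}/\epsilon))$ | $O(\log M+\tau\log\tau)$ |
| Window given at query time: sum, selectivity | $O(\log M+\tau)$ | $O(\log M+\tau)$ |
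| Decomposable: number $b$ of copies | $O(\log(M\tau/\delta))$ | $O(\log(1/\delta))$ |
| Decomposable: sum, selectivity | $O(M\tau b\log(M\tau b))$ | $O(M\tau b)$ |

The explicit sample sizes of [7], $60/\epsilon^2$ for sums and $492/\epsilon^2$ for selectivity, also suffice here. Since our sampling rule is different, we neither use nor reprove the range-search routine of [7]. Beyond standard search trees and linear hashing, we need only the inequalities of Markov and Chebyshev, and Hoeffding's inequality for amplification.

**Outline of the Paper.** Section 2 reviews earlier work and identifies what we borrow. Section 3 builds and analyzes the sketch for integral decay. Section 4 derives the decomposable case by a deterministic argument, and Section 5 concludes.

## 2. Related Work

Gibbons and Tirthapura [12] counted distinct elements in distributed streams by hash-based sampling at geometrically decreasing rates. Pavan and Tirthapura [13] extended the method to ranges of integers. Cormode, Tirthapura and Xu [7] represented a decaying weight by a shrinking range. From [7] we take the levels, the rule of keeping the elements that expire last, and the observation that the expiry order does not depend on the window size. Summing error bounds geometrically over the levels also comes from this line of work.

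Our sampling rule and estimator are the threshold sampling of Duffield, Lund and Thorup [9]. Their priority sampling [10] sets the threshold to an order statistic of the priorities. Daliri, Freire, Musco, Santos and Zhang [8] gave a very short variance analysis of priority sampling. It conditions on the random values of all other elements, so it does not apply to pairwise independent hashing. Thorup [14] treated pairwise independence by a considerably longer reduction to an unbounded family of threshold sampling events. Our Lemma 3.5 is in the same spirit. It is shorter because our thresholds are powers of two, so the estimate we return is itself a member of a fixed geometric family.

For decay chosen at query time, the closest ideas are the window sampling of Babcock, Datar and Motwani [1], and Cohen's all-distances sketches [3] and universal monotone samples [4]. In our terms, these discard an element once enough others are both newer and of higher priority. Their analyses use independent random ranks and give probabilistic size bounds. Lemma 4.2 applies this domination idea to priorities rounded to powers of two, with a worst-case size bound. It replaces the reduction to sliding windows that [7] adapted from Cohen and Strauss [5].

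Priority sampling has also been combined with forward decay by Cormode, Shkapenyuk, Srivastava and Xu [6]. Recently, Ferreira et al. [11] estimated decayed distinct counts from one exponentially decayed priority sample. They assume fully random hashing, and their variance bound depends on how well the queried decay matches the exponential one.

The ingredients are thus known. Our contribution is a combination of them that proves the whole theorem of [7], and we know of no shorter proof of that statement.

## 3. Aggregates under Integral Decay

### 3.1. High-level description

Hash each identifier to a number $u_e\in(0,1]$, and call $x_e/u_e$ the *priority* of $e$ at query time. For a threshold $T>0$, define

$$
U(T)=\{e\in D:x_e/u_e\ge T\},\qquad
y^T_e=\begin{cases}\max(x_e,T)&\text{if } e\in U(T),\\ 0&\text{otherwise.}\end{cases}
$$

The vector $y^T$ is a sparse substitute for $x$. If $T$ is about $V/\tau$, it has $O(\tau)$ nonzero entries in expectation, and its subset sums have error $O(V/\sqrt\tau)$.

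We do not know $V$ in advance, so we prepare a level for each threshold $2^i$. Priorities only fall with time, so an element leaves $U(2^i)$ at a moment that can be computed on arrival. Level $i$ stores the $\tau$ elements that leave last. A query uses the first level in which fewer than $\tau$ elements remain.

### 3.2. Formal Description

Fix an integral decay function $f$, an integer $\tau\ge60$, and a prime $p$ with $id_{\max}<p\le2(id_{\max}+1)$. Note that $|D|\le p$. Following Carter and Wegman [2], choose $\alpha,\beta\in\mathbb Z_p$ independently and uniformly, and set

$$u_e=\frac{1+((\alpha\cdot id+\beta)\bmod p)}{p}.$$

The $u_e$ are pairwise independent and uniform on $\{1/p,2/p,\dots,1\}$. Hence

$$\min(s,1)-1/p\ \le\ \Pr[u_e\le s]\ \le\ s\qquad(s\ge0).\tag{3.1}$$

Let $M$ be the least integer with $2^M>p\,w_{\max}$. For $0\le i\le M$, let

$$L_i=\{e\in D:f(w,0)/u_e\ge2^i\},$$

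so that $L_M=\emptyset$. For $e\in L_i$, let

$$\operatorname{expiry}(e,i)=t+\min\{a\ge0:f(w,a)/u_e<2^i\}.$$

Order $L_i$ by decreasing expiry time, breaking ties by identifier. The *sketch* is $(S_0,\dots,S_M)$, where $S_i$ consists of the first $\tau$ elements of $L_i$, or all of $L_i$ if there are fewer. We call $S_i$ *full* if $|S_i|=\tau$. Each $S_i$ is held in a balanced search tree, together with its size and a pointer to its last element.

> **Algorithm 1: Insert($e$).** For $i=0,1,\dots$, as long as $f(w,0)/u_e\ge2^i$:
> 1. Compute $\operatorname{expiry}(e,i)$ by binary search over the ages $0,\dots,t_{\max}$.
> 2. Add $e$ to $S_i$ unless it is already there.
> 3. If $|S_i|>\tau$, delete the last element of $S_i$.

> **Algorithm 2: Merge($S,S'$).** For each $i$, keep the first $\tau$ elements of $S_i\cup S_i'$.

**Lemma 3.1.** *Starting from empty sketches with a common hash function and common parameters, any sequence of insertions and merges produces the sketch of the set of elements inserted. In particular, repetitions and arrival order have no effect, and merging loses no accuracy.*

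*Proof.* Whether an element belongs to level $i$, and how two elements compare there, does not depend on the rest of the stream. An element among the first $\tau$ of a union $A\cup B$ is among the first $\tau$ of whichever of $A,B$ contains it. So Algorithm 2 is correct. Algorithm 1 is a merge with the sketch of $\{e\}$. ∎

**Theorem 3.2 (Space and time).** *The sketch stores at most $M\tau$ elements, where $M=O(\log w_{\max}+\log id_{\max})$. A merge takes $O(M\tau)$ time. Inserting an element with $f(w,0)=w_0$ takes expected time $O(\log w_0(\log\tau+\log t_{\max}))$.*

*Proof.* The space bound holds by construction. Two search trees can be listed in order, merged and rebuilt in linear time. An element with $w_0=0$ enters no level. Otherwise it enters at most $1+\log_2w_0+\log_2(1/u_e)$ levels, and

$$\mathsf E[\log_2(1/u_e)]\le\int_0^1\log_2(1/s)\,ds<2.$$

Each level costs $O(\log t_{\max}+\log\tau)$. ∎

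### 3.3. Extraction of a Sample

The accuracy analysis will use only one fact about a query's threshold: many elements have priorities that are not far below it.

**Definition 3.3.** A vector $y$ is *admissible* if either $y=x$, or $y=y^T$ for some $T\in\{2^j:j\in\mathbb Z\}$ with $|U(T/4)|\ge\tau$.

**Lemma 3.4.** *Given the query time $c$, we can list the nonzero entries of an admissible vector in time $O(\log M+\tau)$. There are fewer than $\tau$ of them.*

*Proof.* Since $f$ is nonincreasing in age,

$$U(2^i)=\{e\in L_i:\operatorname{expiry}(e,i)>c\},$$

which is an initial segment of $L_i$. Call level $i$ *crowded* if $|U(2^i)|\ge\tau$. This holds exactly when $S_i$ is full and its last element expires after $c$, which can be tested in constant time. If level $i$ is not crowded, then $U(2^i)\subseteq S_i$.

The sets $U(2^i)$ shrink as $i$ grows, and level $M$ is not crowded. So binary search finds the first uncrowded level $\ell$, and a scan of $S_\ell$ gives $U(2^\ell)$.

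If $\ell=0$, we output $x$ itself: every nonzero $x_e$ satisfies $x_e\ge1\ge u_e$, so $e\in U(1)$. If $\ell>0$, we output $y^T$ with $T=2^\ell$. This is admissible because $|U(T/4)|\ge|U(2^{\ell-1})|\ge\tau$. ∎

### 3.4. Estimating the Decayed Aggregates

The next two lemmas hold for any nonnegative real weights $x_e$ fixed independently of the hash function. This will let us reuse them in Section 4.

**Lemma 3.5.** *Let $A_1,\dots,A_m$ be fixed disjoint subsets of $D$, and let $0<\eta\le1$. With probability greater than $1-20/(\tau\eta^2)$, every admissible $y$ satisfies*

$$|y(A_j)-x(A_j)|<\eta V\qquad\text{for all }j.$$

*Proof.* Let $\lambda$ be the power of two with $2V/\tau\le\lambda<4V/\tau$. Negative exponents are allowed throughout.

The count $|U(\lambda)|$ is a sum of pairwise independent indicators. By (3.1), its mean, and hence its variance, is at most $V/\lambda\le\tau/2$. Chebyshev's inequality gives

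$$\Pr[\,|U(\lambda)|\ge\tau\,]\le2/\tau.\tag{3.2}$$

Next fix a threshold $T$. If $x_e\ge T$, then $y_e^T=x_e$ always. Otherwise $y_e^T$ is $T$ times the indicator of $u_e\le x_e/T$. In both cases, by (3.1),

$$\operatorname{Var}[y_e^T]\le Tx_e,\qquad|\mathsf E[y_e^T]-x_e|\le T/p.$$

Variances add under pairwise independence, and $\sum_j|A_j|\le p$. So the squared error $Z_T=\sum_j(y^T(A_j)-x(A_j))^2$ satisfies

$$\mathsf E[Z_T]\le\sum_j\Big(T\,x(A_j)+(T|A_j|/p)^2\Big)\le TV+T^2.$$

Let $Z$ be the sum of $Z_T$ over all powers of two $T\le2\lambda$. Summing two geometric series and using $\tau\ge60$,

$$\mathsf E[Z]\le4\lambda V+\frac{16}{3}\lambda^2<\Big(16+\frac{256}{3\tau}\Big)\frac{V^2}{\tau}<\frac{18V^2}{\tau}.$$

By Markov's inequality and (3.2), with probability greater than $1-20/(\tau\eta^2)$ we have both $Z<\eta^2V^2$ and $|U(\lambda)|<\tau$.

Suppose both hold. There is nothing to prove for $y=x$. If $T$ is a power of two with $|U(T/4)|\ge\tau$, then $T/4<\lambda$, so $T\le2\lambda$. Therefore $Z_T\le Z<\eta^2V^2$. ∎

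**Lemma 3.6.** *Let $\tau\ge C/\epsilon^2$, where $C=60$ for a sum, $C=480$ for a selectivity or quantile, and $C=1920$ for frequent items. Suppose we are given the $s$ nonzero entries of an admissible vector, whose choice may depend on the hash function. Then we can compute an answer that is $\epsilon$-approximate with probability greater than $2/3$. This takes time $O(1+s)$ for a sum or selectivity, and $O(1+s\log s)$ for the other queries.*

*Proof.* We evaluate each aggregate on $y$ in place of $x$, first sorting by value for quantiles and frequent items. This gives the time bounds.

*Sum.* Return $\hat V=y(D)$, and apply Lemma 3.5 to the single set $D$ with $\eta=\epsilon$.

*Selectivity.* Let $\hat Q(A)=y(A)/\hat V$. If $\hat V=0$, we answer this and the remaining queries arbitrarily. Given any fixed disjoint sets $A_1,\dots,A_m$, apply Lemma 3.5 with $\eta=\epsilon/2$, once to these sets and once to $D$. Each application fails with probability less than $1/6$. When both succeed, $\hat V>0$ and

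$$V\big(\hat Q(A_j)-Q(A_j)\big)=\big(y(A_j)-x(A_j)\big)-\hat Q(A_j)(\hat V-V).$$

Since $0\le\hat Q(A_j)\le1$, it follows that

$$\Pr\big[\,|\hat Q(A_j)-Q(A_j)|<\epsilon\text{ for all }j\,\big]>2/3.\tag{3.3}$$

Selectivity is the case $m=1$.

*Quantiles.* Return the least $\nu$ with $\hat Q(\{e:v_e\le\nu\})\ge\phi$. This is the value of some element. Apply (3.3) to the disjoint sets

$$A_-=\{e:r(v_e)<\phi-\epsilon\},\qquad A_+=\{e:r(v_e-1)\ge\phi+\epsilon\}.$$

If $r(\nu)<\phi-\epsilon$, then $A_-$ contains all elements of value at most $\nu$, so $\hat Q(A_-)\ge\phi$. But considering the largest value in $A_-$ shows that $Q(A_-)<\phi-\epsilon$.

If $r(\nu-1)\ge\phi+\epsilon$, then $A_+$ contains all elements of value at least $\nu$, so $\hat Q(A_+)>1-\phi$. But considering the smallest value in $A_+$ shows that $Q(A_+)\le1-\phi-\epsilon$. The event in (3.3) excludes both cases.

*Frequent items.* Apply (3.3), with $\epsilon/2$ in place of $\epsilon$, to the partition of $D$ by value. All frequencies are then estimated with error less than $\epsilon/2$ simultaneously. Return the values whose estimated frequency is at least $\phi-\epsilon/2$. ∎

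From now on, $\tau=\lceil C/\epsilon^2\rceil$ with $C$ as in Lemma 3.6. Taking $C=1920$ gives one sketch for all four aggregates.

**Theorem 3.7.** *In the model of Section 1.1, let $f$ be an integral decay function fixed in advance. The sketch gives an $\epsilon$-approximate answer to any fixed query of Section 1.2 with probability greater than $2/3$. A sum or selectivity query takes time $O(\log M+\tau)$. A quantile or frequent items query takes time $O(\log M+\tau\log\tau)$.*

*Proof.* Apply Lemma 3.6 to the vector produced by Lemma 3.4. ∎

**Amplification.** For failure probability $\delta$, keep $b$ independent sketches, where $b$ is the least odd integer above $18\ln(1/\delta)$. By Hoeffding's inequality, a majority of them answer correctly except with probability at most $\exp(-b/18)<\delta$. For sums, selectivities and quantiles, the correct answers form an interval, so the median answer is then correct. For frequent items, return the values reported by a majority of the sketches.

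## 4. Decomposable Decay Chosen at Query Time

### 4.1. Sliding Windows

The weights are now integers in $[0,w_{\max}]$. A window of integer size $W\ge1$ is the integral decay function with $f_W(w,a)=w$ for $a<W$, and $f_W(w,a)=0$ otherwise. For this function,

$$L_i=\{e\in D:w/u_e\ge2^i\},\qquad\operatorname{expiry}(e,i)=t+W.$$

So $S_i$ holds the $\tau$ most recent elements of $L_i$, whatever $W$ is. We call this common sketch the *window sketch*.

**Theorem 4.1.** *For integer weights, the window sketch satisfies Lemma 3.1 and Theorem 3.2, with expected update time $O(\log w\log\tau)$. It answers sliding window queries with the accuracy and time bounds of Theorem 3.7, with $W$ supplied at query time.*

*Proof.* Maintain the sketch for $f_1$, which has $t_{\max}=1$. Adding $W-1$ to each expiry time as it is read turns this into the sketch for $f_W$. ∎

### 4.2. Arbitrary Decomposable Decay

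Now let $x_e=w\,g(c-t)$. We show that the window sketch already contains a suitable threshold sample for these weights.

**Lemma 4.2.** *Given $c$ and any nonnegative, nonincreasing $g$, we can list the nonzero entries of an admissible vector from the window sketch in time $O(M\tau)$. There are at most $M\tau$ of them.*

*Proof.* For each full $S_i$, let $t_i$ be its oldest timestamp. Put

$$\theta=\max\{2^i g(c-t_i):S_i\text{ is full}\},$$

with $\theta=0$ if no level is full. Every element of a full $S_i$ has priority at least $2^ig(c-t_i)$. Hence

$$|U(\theta)|\ge\tau\qquad\text{if }\theta>0.\tag{4.1}$$

Each element with $w\ge1$ has a unique *top level* $i\in\{0,\dots,M-1\}$, defined by $2^i\le w/u_e<2^{i+1}$. Let $K$ be the set of elements that are stored at their top level. One scan of the sketch lists $K$ without repetition.

Suppose $x_e>0$ and $e\notin K$, and let $i$ be the top level of $e$. Since $e\in L_i\setminus S_i$, the sample $S_i$ is full and $t\le t_i$. Therefore

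$$0<x_e/u_e<2^{i+1}g(c-t)\le2^{i+1}g(c-t_i)\le2\theta.\tag{4.2}$$

If $\theta=0$, then (4.2) shows that $K$ contains every element of positive decayed weight, and we output $x$. Otherwise, let $T$ be the power of two with $2\theta\le T<4\theta$. By (4.2), $U(T)\subseteq K$, so we can output $y^T$. It is admissible by (4.1), because $T/4<\theta$. ∎

**Theorem 4.3.** *In the model of Section 1.1 with integer weights, keep $b=O(\log(1/\delta))$ independent window sketches. For any fixed query of Section 1.2, under any decomposable decay function supplied with the query, they give an $\epsilon$-approximate answer with probability greater than $1-\delta$. A sum or selectivity query takes time $O(M\tau b)$. A quantile or frequent items query takes time $O(M\tau b\log(M\tau b))$.*

*Proof.* Apply Lemmas 4.2 and 3.6 to each sketch, and amplify as in Section 3.4. The median of the answers can be found in time $O(b)$. For frequent items, the majority vote is taken by sorting the at most $M\tau b$ reported values. ∎

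## 5. Concluding Remarks

The proof has one probabilistic core: with good probability, all admissible threshold samples are accurate at once (Lemma 3.5). The role of the data structure is only to supply one such sample, and it does so for every outcome of the hash function (Lemmas 3.4 and 4.2). This separation lets one analysis serve both classes of decay. It also removes the union bound over windows, which is why $O(\log(1/\delta))$ copies suffice for decomposable decay.
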